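# Input Convex Networks Need Exponential Size to Recover the Wasserstein-2 Barycenter of Slightly Deformed Cubes

Claude

*Autonomous unpublished manuscript*

## Abstract

The barycenter solver of Korotin, Li, Solomon and Burnaev pushes each input measure forward by the gradient of an input convex neural network (ICNN). We prove that this representation has an error floor on their location-scatter benchmark when its anisotropy $\theta$ is reduced to a small constant. The inputs are $N\ge2$ random linear images of the uniform distribution on a $D$-dimensional cube. For large $D$, with high probability, every ICNN with at most $e^{cD}$ neurons has relative squared error $\Omega(\theta^4)$, whatever its depth, weights and activations. The bound persists with two-input gates such as maximum and log-sum-exp, provided that no path contains more than $cD^{1/4}$ of them. Both orders are sharp: a quadratic potential has error $O(\theta^4)$, and $e^{O(D)}$ neurons reach any fixed accuracy. In contrast, a linear map that need not be a gradient has error $o(\theta^4)$ as $\theta\to0$, uniformly in $D$.

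## 1 Introduction

Wasserstein barycenters are a standard way to average probability distributions. In high dimensions, many continuous solvers represent the transport maps as gradients of ICNNs (Amos et al., 2017). Korotin et al. (2021) train such networks without minimax optimization. They prove that the squared distance from each pushforward to the barycenter is at most a constant times the suboptimality $\Delta$ of their objective.

Their theorem does not say how small $\Delta$ can be for networks of reasonable size. Their evidence for scalability comes largely from randomly stretched Gaussians and cubes, a benchmark that later work reuses (Korotin et al., 2022).

In this paper, we show that slightly stretched cubes already defeat the representation in high dimensions. On these inputs, an ICNN of subexponential size improves on a quadratic potential by at most a constant factor. The same holds for the more expressive maxout and log-sum-exp networks, up to depth $cD^{1/4}$. The barycenter itself is simple: to leading order it is another linear image of the cube. The obstruction is that the optimal maps contain a dense sum of products of nonlinear features, and these networks are almost uncorrelated with such sums.

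## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$ for a random vector $Z$, and $\odot$ for the entrywise product. Scalar functions act on vectors entrywise. Let $J=[-\frac\pi2,\frac\pi2]$, and let $\mathbb U$ be the uniform distribution on $J^D$.

**Wasserstein-2 barycenter.** Let $\mathrm d(\mu,\mu')$ be the minimum of $\|Y-Y'\|$ over couplings of $\mu$ and $\mu'$. In the notation of Korotin et al. (2021), $\mathrm d^2=2\mathbb W_2^2$. The coupling given by the gradient of a convex function is optimal (Brenier, 1991).

Given weights $\alpha_n>0$ summing to one, the **barycenter** $\overline{\mathbb P}$ minimizes $\sum_n\alpha_n\mathrm d^2(\mathbb P_n,\cdot)$. For absolutely continuous inputs it is unique and is supported in the convex hull of their supports (Agueh & Carlier, 2011). We measure error by the **unexplained variance**, written as a fraction:
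$$\mathrm{UVP}(\mu)=\mathrm d^2(\mu,\overline{\mathbb P})/\mathrm{Var}(\overline{\mathbb P}).$$

**Convex networks.** A network is a finite sequence of neurons. A *pre-activation* is an affine function of the input plus a nonnegative combination of earlier neurons. A **scalar** neuron has the form $\sigma(z)$, and a **binary** neuron has the form $\sigma(z_1,z_2)$. Here $z,z_1,z_2$ are pre-activations, and each neuron has its own finite, convex, coordinatewise nondecreasing $\sigma$. The output is a pre-activation.

Let $\mathrm{Net}(M,L)$ be the set of outputs of networks with at most $M$ neurons and at most $L$ binary neurons on any directed path. The number of scalar neurons on a path is unrestricted.

Thus $\mathrm{Net}(M,0)$ consists of ordinary ICNNs of any depth. It allows convex quadratic skip connections, since $t^2=(t_+)^2+((-t)_+)^2$. A maximum or log-sum-exp of $r$ terms is a tree of binary neurons of depth $\lceil\log_2r\rceil$.

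## 3 Related Work

**Expressivity of convex networks.** ICNNs are universal for convex functions because they represent maxima of affine functions (Chen et al., 2019). The closest lower bounds are of two kinds.

- **Depth and linear pieces.** Gagneux et al. (2025) and Bakaev et al. (2025) restrict what ReLU ICNNs can represent exactly. Hundrieser et al. (2026) introduce networks of binary neurons, called HyCNNs. They show that these approximate quadratics with exponentially fewer parameters than ReLU ICNNs.
- **Extension complexity.** Hertrich & Loho (2024) prove exponential size bounds for input convex maxout networks of any depth. For the matching function on $n$ vertices, approximation within a factor $1+\varepsilon$ on all nonnegative inputs needs size $2^{\Omega(\min\{n,1/\varepsilon\})}$. This bound is constant when $\varepsilon$ is.

Our bound is exponential in the dimension at a fixed mean-square accuracy, and it concerns only the pushforward distribution. Unlike that of Hertrich & Loho, it limits the depth of the binary gates.

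**Computation of barycenters.** Altschuler & Boix-Adserà (2022) prove worst-case NP-hardness with a growing number of inputs. Our result is unconditional and holds for two random inputs. The location-scatter benchmark takes its reference solution from the fixed-point formula of Álvarez-Esteban et al. (2016). Such families are not closed under barycenters in general (see Aldrigo, 2026), so we always compare with the true barycenter.

**Borrowed ideas.** We measure the complexity of a set of gradients by its width, as Eldan (2018) does. Treating supporting hyperplanes differently according to their distance from the origin is familiar from the sparsification of convex sets (De et al., 2024). Theorem 5.1 uses the Helmholtz decomposition as the linearization of optimal transport (Brenier, 1991), and a duality argument in the spirit of the variance inequality of Chewi et al. (2020).

## 4 Methods

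### 4.1 Choosing a Test Statistic

Split the coordinates into $I_1=\{1,\dots,\lfloor D/2\rfloor\}$ and its complement $I_2$. A **test matrix** is a $D\times D$ matrix $H$ supported on $I_1\times I_2$ with $\|H\|_{\rm op}\le1$. It is **$(\gamma,\eta)$-spread** if every submatrix with at most $\gamma D$ rows and at most $\gamma D$ columns has operator norm at most $\eta$.

**Theorem 4.1.** *Let $a,b\in L^2(J)$ be orthogonal to the affine functions, and let $\varepsilon>0$. There is $\eta>0$ such that for every $\gamma>0$ there are $c>0$ and $D_0$ with the following property. If $D\ge D_0$, $H$ is a $(\gamma,\eta)$-spread test matrix, $f\in\mathrm{Net}(e^{cD},cD^{1/4})$ and $X\sim\mathbb U$, then*
$$\big|\mathbb E\big[f(X)\,a(X)^\top Hb(X)\big]\big|\le\varepsilon\sqrt D\,\|\nabla f(X)\|.\tag{1}$$

The Poincaré inequality gives (1) for any Lipschitz function, with a constant in place of $\varepsilon$. Informally, the theorem says that a convex network attains a negligible fraction of this correlation. No bound on its weights or smoothness is assumed.

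### 4.2 Controlling the Curvature of a Network

Integration by parts turns the left side of (1) into the pairing of $\nabla^2f$ with a random matrix. The quadratic form of this matrix is small on any fixed set of $e^{o(D)}$ directions. We therefore show that almost all the curvature of $f$ lies near such a set.

A scalar neuron adds curvature along a normal to a convex level set. Normals of supporting hyperplanes close to the origin form a set of small width. The other normals are controlled by the radial second derivative of $f$.

This reasoning fails for $\max(z_1,z_2)$, whose kink is a level set of the nonconvex function $z_1-z_2$. We handle binary neurons by dilating their two inputs by small independent random factors (Appendix A). The dilation blurs a kink at a rate that also bounds the distance of the input gradients from a small fixed family of subspaces. The proof is in Appendix B.1.

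## 5 High-Dimensional Location-Scatter Populations

Fix $N\ge2$ and the weights $\alpha_n$. Let $\mathbb P_0$ be uniform on $[-\sqrt3,\sqrt3]^D$. Let $\Lambda$ be diagonal, with entries in geometric progression from $\frac12$ to $2$. For rotations $R_1,\dots,R_N$ and $\theta>0$, set
$$S_n=R_n^\top\Lambda^\theta R_n,\qquad \mathbb P_n=S_n\sharp\mathbb P_0,\qquad \overline S=\sum_n\alpha_nS_n.$$
For $\theta=1$ and random rotations, this is the uniform benchmark of Korotin et al. (2021, §5.1).

### 5.1 Upper and Lower Bounds

**Theorem 5.1.** *There are $\theta_0,C>0$ and a function $\omega$ with $\omega(\theta)\to0$ as $\theta\to0$, all depending only on the weights, such that the following holds for all $\theta\in(0,\theta_0]$, all $D\ge2$, all rotations and every $n$.*

1. *The linear map $\overline SS_n^{-1}$ satisfies $\mathrm{UVP}(\overline SS_n^{-1}\sharp\mathbb P_n)\le\omega(\theta)\theta^4$.*
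2. *Some convex quadratic $\psi$ satisfies $\mathrm{UVP}(\nabla\psi\sharp\mathbb P_n)\le C\theta^4$.*
3. *For every $\varepsilon\in(0,1)$, some ReLU ICNN $\psi$ with at most $(C/\varepsilon)^D$ neurons satisfies $\mathrm{UVP}(\nabla\psi\sharp\mathbb P_n)\le\varepsilon^2$.*

**Theorem 5.2.** *There are $\theta_0,c_0>0$, depending only on the weights, such that for each $\theta\in(0,\theta_0]$ there are $c>0$ and $D_0$ with the following property. Let $D\ge D_0$, and let the rotations be independent and Haar distributed. With probability at least $1-e^{-cD}$,*
$$\mathrm{UVP}(\nabla\psi\sharp\mathbb P_n)\ge c_0\theta^4\qquad\text{for every }n\text{ and every }\psi\in\mathrm{Net}(e^{cD},cD^{1/4}).$$

We prove these in Appendices B.2 and B.3. Together they show that, for any fixed target error below $c_0\theta^4$, the smallest adequate ICNN has $e^{\Theta(D)}$ neurons with high probability.

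### 5.2 Consequences and Limitations

Theorem 4.2 of Korotin et al. (2021) assumes that the regularization measure dominates $\overline{\mathbb P}$, that the networks for the conjugate potentials are strongly convex and smooth, and that the cycle weight is large enough. It concludes that $\mathrm d^2(\nabla\psi_n\sharp\mathbb P_n,\overline{\mathbb P})\le C'\Delta/\alpha_n$, where $C'$ depends only on the cycle weight and the two curvature bounds.

In the setting of Theorem 5.2, this forces $\Delta=\Omega(\theta^4D/C')$. Since Theorem 5.2 does not involve training, the floor on UVP also applies to any other objective or optimizer. By Theorem 5.1(1), unconstrained maps do not share this floor when $\theta$ is small.

We do not prove the lower bound for $\theta=1$, or for binary depth above $cD^{1/4}$. The constants are not optimized, so the theorems make no numerical prediction for the published experiments with $D\le256$.

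## A The Smoothing Construction

Let $X$ be a bounded centered random vector. Let $f\in\mathrm{Net}(M,L)$ have smooth activations, with $L\ge1$ an integer. Fix $0<\kappa\le1/(4L)$ and put $\lambda=1+2\kappa$.

A *node* is a neuron or a pre-activation. For a node $u$, let $\bar u=\mathbb Eu(X)$. Let $\ell(u)$ be the largest number of binary neurons on a path ending at $u$, counting $u$ itself. For a function $w$ attached to $u$ and $t>0$, define
$$w^{[t]}(x)=t\big(w(x/t)-\bar u\big)+\bar u,\qquad \beta_w(x)=\bar u-w(x)+\langle\nabla w(x),x\rangle .$$
This dilation has three properties.

**(P1)** It is affine and order preserving in $w$, and $(w^{[t]})^{[s]}=w^{[ts]}$. Since $\mathbb EX=0$, it commutes with forming pre-activations.

**(P2)** If $w\le u$ is smooth and convex, then $\beta_w\ge\bar u-w(0)\ge0$. The function $t\mapsto w^{[t]}(x)$ is convex and has derivative $-\beta_w(x/t)\le0$.

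**(P3)** For a neuron $h=\sigma(z)$ and functions $w=(w_j)$ attached to its inputs,
$$\sigma(w^{[t]})\le(\sigma(w))^{[t]}\ \text{ if }t\le1,\qquad \sigma(w^{[t]})\ge(\sigma(w))^{[t]}\ \text{ if }t\ge1.$$
Indeed, $\sigma(\bar z)\le\bar h$ by Jensen's inequality. For $t\le1$, apply convexity of $\sigma$ to $w^{[t]}(x)=tw(x/t)+(1-t)\bar z$. For $t\ge1$, apply it to $w(x/t)=t^{-1}w^{[t]}(x)+(1-t^{-1})\bar z$.

We define smoothed nodes $\tilde u$ recursively. Pre-activations and scalar neurons keep their formulas, applied to smoothed inputs. A binary neuron becomes
$$\tilde h=\mathbb E_{t_1,t_2}\,\sigma\big(\tilde z_1^{[t_1]},\tilde z_2^{[t_2]}\big),\qquad t_1,t_2\text{ independent and uniform on }[1+\kappa,\lambda].$$
Every $\tilde u$ is smooth and convex, and induction gives
$$u^{[\lambda^{\ell(u)}]}\le\tilde u\le u .$$
The upper bound uses (P2). For the lower bound at a neuron $h$, each argument of $\sigma$ is at least $z_j^{[\lambda^{\ell(h)}]}$ by (P1) and (P2), and then (P3) applies.

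Finally, put $T=\lambda^L\le2$ and $F=\tilde f^{[T]}$. Then $f\ge F\ge f^{[T^2]}$, so (P2) gives
$$0\le f-F\le(T^2-1)\beta_f,\qquad T^2-1\le8L\kappa.\tag{2}$$
Convexity of $t\mapsto\tilde f^{[t]}$ on $[1,T]$ also gives
$$\tilde f^{[T/\lambda]}-\tilde f^{[T]}\le\frac{T-T/\lambda}{T-1}\,(\tilde f-F)\le12\kappa\beta_f.\tag{3}$$

## B Proofs

### B.1 Proof of Theorem 4.1

Let $\nu$ be the law on $J$ with density $\rho\propto\cos^8$. Both $\rho'/\rho$ and $\rho''/\rho$ lie in $L^4(\nu)$. Since $-(\log\rho)''\ge8$, products of $\nu$ satisfy the Poincaré inequality and Gaussian concentration for Lipschitz functions with absolute constants (Ledoux, 2001).

For $X\sim\nu^{\otimes d}$, the *width* of a set $\Gamma\subset\mathbb R^d$ is $\mathbb E\sup_{v\in\Gamma}\langle v,X\rangle$.

**Lemma B.1.** *If $d\le D$, a bounded set of width at most $w$ is covered by $\exp(Cw\sqrt D/r)$ balls of radius $r$, where $C$ is absolute.*

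*Proof.* Consider a subset lying in a ball of radius $s$. Widths are translation invariant, so we may center the ball at $0$.

Split a standard Gaussian vector into its entries of modulus at most $R$ and the rest. Coordinatewise, the first part is dominated in convex order by $R$ times a random sign, and hence by $RX_i/\mathbb E|X_i|$. The second part has mean norm at most $\sqrt{3D}/R$. So the Gaussian width of the subset is at most $CRw+s\sqrt{3D}/R$, which is at most $C(ws\sqrt D)^{1/2}$ after optimizing $R$.

Sudakov's inequality says that a set of Gaussian width $g$ is covered by $\exp(Cg^2/s^2)$ balls of radius $s/2$ (Ledoux & Talagrand, 1991). Here this number is at most $\exp(Cw\sqrt D/s)$. Multiply these bounds over $s=2r,4r,8r,\dots$ ∎

**Reductions.** We may assume that the activations are smooth. Mollifying them changes $f$ by a locally uniformly small amount, and by convexity the gradients converge boundedly almost everywhere on the cube.

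Second derivatives of smooth functions with compact support in the interior of $J$ are dense in the orthogonal complement of the affine functions. For centered $a$ and $b$, orthogonality and the Poincaré inequality bound the left side of (1) by $C\|a\|_{L^2}\|b\|_{L^2}\sqrt D\|\nabla f\|$. We may therefore assume that $a=\phi_1''$ and $b=\phi_2''$ for such functions $\phi_1,\phi_2$.

Put $p=\phi_1'/\rho$ and $q=\phi_2'/\rho$, extended by zero outside $J$. These functions are Lipschitz and $\nu$-centered. After rescaling $a$ and $b$, we have $|p|,|q|\le1$.

Mark each coordinate $i$ as *free*, independently, with probability $\cos^8X_i$. Given the marks and the unmarked coordinates, the free coordinates are independent with law $\nu$. For $i\ne j$,
$$\mathbb E[f\,a(X_i)b(X_j)]=\rho(0)^2\,\mathbb E\Big[f\,\mathbf 1_{i,j\text{ free}}\,\frac{a(X_i)b(X_j)}{\rho(X_i)\rho(X_j)}\Big].$$
Fixing coordinates preserves the network class, and submatrices inherit the bounds assumed on $H$. By Jensen's inequality, it thus suffices to prove the following for $X\sim\nu^{\otimes d}$, $d\le D$ and $\eta\le1/16$:
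$$\mathbb E[fW]\le C\eta\sqrt D\,\|\nabla f\|,\qquad W=(a/\rho)(X)^\top H\,(b/\rho)(X).\tag{4}$$
The opposite sign follows by replacing $H$ with $-H$. Below, $C$ depends only on $a,b$, the constant $c$ is small in terms of $\eta,\gamma$, and $D$ is large.

Let $A(x)$ be the symmetric part of $\mathrm{diag}(p(x))\,H\,\mathrm{diag}(q(x))$. Then $\|A(x)\|_{\rm op}\le1$ and $\|A(x)-A(x')\|_{\rm op}\le C|x-x'|$.

Apply Appendix A with $L=\lfloor cD^{1/4}\rfloor$ and $\kappa=\eta/(L\sqrt D)$. The Poincaré inequality gives $\|\beta_f\|\le C\sqrt D\|\nabla f\|$. By (2),
$$\|f-F\|\le C\eta\|\nabla f\|,\qquad\|F-\bar f\|\le C\|\nabla f\|.\tag{5}$$
The terms of $W$ are orthogonal, so $\|W\|\le C\sqrt D$. It is therefore enough to prove (4) with $F$ in place of $f$ on the left. Two integrations by parts give
$$\mathbb E[FW]=\mathbb E\langle\nabla^2F,A\rangle.$$

**Directions for scalar neurons.** Put $K=\sqrt{cD}$. For a scalar neuron with input $z$, let $\underline z(x)=\min_{|y-x|\le2}\tilde z(y)$. Choose a quantile $m_z$ with
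$$\Pr(\underline z(X)<m_z)\le e^{-2cD}\le\Pr(\underline z(X)\le m_z).$$
Let $\Gamma_z$ be the set of $v$ in the unit ball such that $\langle v,x\rangle\le K+2$ whenever $\underline z(x)\le m_z$. Its support function is 1-Lipschitz and is at most $K+2$ with probability at least $e^{-2cD}$. By concentration, $\Gamma_z$ has width at most $CK$.

Let $v=\nabla\tilde z(y)/|\nabla\tilde z(y)|$ at a point where the gradient is nonzero. By convexity, $\langle v,y'\rangle\le\langle v,y\rangle$ whenever $\tilde z(y')\le\tilde z(y)$. Hence
$$\tilde z(y)\ge m_z\ \text{ and }\ \langle v,y\rangle\le K\quad\Longrightarrow\quad v\in\Gamma_z.\tag{6}$$

**Directions for binary neurons.** Let $z$ be an input of a binary neuron. Put $g_0=\nabla\tilde z(0)$, $\beta=\beta_{\tilde z}$ and
$$z_0(x)=\tilde z(x)-\tilde z(0)-\langle g_0,x\rangle\ge0.$$
Then $\mathbb Ez_0(X)\le\beta(0)\le\beta(y)$ for all $y$. The tangent inequality at $y$ gives
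$$\langle\nabla\tilde z(y)-g_0,x\rangle\le z_0(x)+\beta(y).$$
If $\beta(0)>0$, the set $\{(\nabla\tilde z(y)-g_0)/\beta(y):y\in J^d\}$ therefore has width at most $2$. If $\beta(0)=0$, then $\nabla\tilde z=g_0$ on the cube, and we use the set $\{0\}$ instead.

By Lemma B.1, this set is covered by $e^{C\sqrt cD}$ balls of radius $1/K$. Choose one center for each of the two inputs, and take the span of these centers and the two vectors $g_0$. This produces at most $e^{C\sqrt cD}$ subspaces of dimension at most four. For all $y_1,y_2\in J^d$, one of them contains vectors $v_1,v_2$ with
$$|\nabla\tilde z_j(y_j)-v_j|\le\beta_{\tilde z_j}(y_j)/K,\qquad j=1,2.\tag{7}$$

Let $\mathcal V$ be the union, over all neurons, of the sets $\Gamma_z$ and the unit spheres of these subspaces. By Lemma B.1 and the bound $e^{cD}$ on the number of neurons, $\mathcal V$ has an $\eta$-net $\mathcal N$ in the unit ball with $\log|\mathcal N|\le C\sqrt cD/\eta$.

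**The exceptional set.** Fix $v$ with $|v|\le1$. Write $v=v'+v''$, where $v'$ keeps the entries of modulus greater than $(\gamma D)^{-1/2}$. With $p=p(X)$ and $q=q(X)$,
$$v^\top Av=(p\odot v')^\top H(q\odot v')+(p\odot v'')^\top H(q\odot v)+(p\odot v')^\top H(q\odot v'').$$
The first term has modulus at most $\eta$ because $H$ is spread.

Given the coordinates in $I_2$, the second term is a linear combination of the independent centered variables $p(X_i)$, $i\in I_1$. Its squared coefficients sum to at most $1/(\gamma D)$. The third term is symmetric to the second. Hoeffding's inequality yields
$$\Pr(|v^\top A(X)v|>3\eta)\le4e^{-\eta^2\gamma D/2}.$$

Let $\mathcal E$ consist of the points $x$ that either satisfy $\max_{v\in\mathcal N}|v^\top A(x)v|>4\eta$, or lie within distance $1$ of $\{\tilde z<m_z\}$ for the input $z$ of some scalar neuron. For $r_0=\eta/C<1$, the $r_0$-neighborhood of $\mathcal E$ has probability at most
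$$4|\mathcal N|e^{-\eta^2\gamma D/2}+e^{cD}e^{-2cD}\le2e^{-cD}.\tag{8}$$

Fix $x\in J^d\setminus\mathcal E$ and put
$$\Xi=A(x)-14\eta I-K^{-2}xx^\top .$$
If $v$ is a multiple of an element of $\mathcal V$, then $v^\top A(x)v\le6\eta|v|^2$. For any vector $e$, we have $2|v||e|\le\eta|v|^2+|e|^2/\eta$ and $|v|^2\le2|v+e|^2+2|e|^2$. Consequently,
$$(v+e)^\top\Xi\,(v+e)\le3|e|^2/\eta.\tag{9}$$

**Induction over the network.** Put $K_0=12/(\eta\kappa^2K^2)$. We claim that for every node $u$ and every $y=x/s$ with $1\le s\le\lambda^{2L-\ell(u)}$,
$$\langle\nabla^2\tilde u(y),\Xi\rangle\le\ell(u)K_0\,\big(\tilde u^{[1/\lambda]}-\tilde u\big)(y).\tag{10}$$
All these points satisfy $|y-x|\le8L\kappa|x|\le16\eta\le1$. The difference on the right of (10) is nonnegative by (P2). So by (P1), the claim passes from neurons to pre-activations.

*Scalar neuron $h=\sigma(z)$.* We have
$$\nabla^2\tilde h=\sigma'\nabla^2\tilde z+\sigma''\nabla\tilde z\nabla\tilde z^\top.$$
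If $\nabla\tilde z(y)\neq0$, let $v$ be its direction. If $\langle v,y\rangle\le K$, then (6) and (9) give $v^\top\Xi v\le0$. Otherwise $\langle v,x\rangle>K$, and again $v^\top\Xi v\le0$. So the second term pairs nonpositively with $\Xi$.

For the first term, use the induction hypothesis. Convexity and (P3) give
$$\sigma'(\tilde z)(\tilde z^{[1/\lambda]}-\tilde z)\le\sigma(\tilde z^{[1/\lambda]})-\sigma(\tilde z)\le\tilde h^{[1/\lambda]}-\tilde h,$$
which proves (10) for $h$.

*Binary neuron $h=\sigma(z_1,z_2)$.* Let
$$\Theta(t)=\sigma\big(\tilde z_1^{[t_1]}(y),\tilde z_2^{[t_2]}(y)\big).$$
This function of $t=(t_1,t_2)$ is convex and nonincreasing. Write $\sigma_j,\sigma_{jk}$ for the partial derivatives of $\sigma$ at the displayed argument, and put $g_j=\nabla\tilde z_j(y/t_j)$. Then
$$\nabla^2\tilde h(y)=\mathbb E_t\Big[\sum_j\sigma_jt_j^{-1}\nabla^2\tilde z_j(y/t_j)+\sum_{j,k}\sigma_{jk}g_jg_k^\top\Big].$$
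By the induction hypothesis, $t_j^{-1}\le t_j$ and convexity of $\sigma$, the pairing of the first sum with $\Xi$ is at most
$$(\ell(h)-1)K_0\sum_j\sigma_j\big(\tilde z_j^{[t_j/\lambda]}-\tilde z_j^{[t_j]}\big)(y)\le(\ell(h)-1)K_0\big(\Theta(t/\lambda)-\Theta(t)\big).$$

For the second sum, decompose $(\sigma_{jk})$ into positive semidefinite rank-one matrices and apply (7) and (9). With $e_j=g_j-v_j$, its pairing with $\Xi$ is at most
$$\frac3\eta\sum_{j,k}\sigma_{jk}\langle e_j,e_k\rangle\le\frac6{\eta K^2}\sum_j\sigma_{jj}\,\beta_{\tilde z_j}(y/t_j)^2\le\frac6{\eta K^2}\sum_j\partial_j^2\Theta(t).$$
The last step uses the chain rule and (P2). Since $\Theta$ is convex and nonincreasing,
$$\mathbb E_t\,\partial_1^2\Theta\le-\frac1\kappa\mathbb E_t\,\partial_1\Theta(1+\kappa,t_2)\le\frac{\mathbb E_t[\Theta(1,t_2)-\Theta(1+\kappa,t_2)]}{\kappa^2}\le\frac{\mathbb E_t[\Theta(t/\lambda)-\Theta(t)]}{\kappa^2}.$$
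The same bound holds for $\partial_2^2\Theta$. The two sums therefore contribute at most $\ell(h)K_0\,\mathbb E_t[\Theta(t/\lambda)-\Theta(t)]$.

Finally, $\mathbb E_t\Theta(t)=\tilde h(y)$, and $\mathbb E_t\Theta(t/\lambda)\le\tilde h^{[1/\lambda]}(y)$ by (P1) and (P3). This proves (10).

**Integration.** Apply (10) to the output at $y=x/T$, and use (3). For $x\notin\mathcal E$ and $c\le\eta^3/144$,
$$\langle\nabla^2F(x),\Xi\rangle\le12LK_0\kappa\,\beta_f(x)=\frac{144L^2}{\eta^2c\sqrt D}\,\beta_f(x)\le\eta\beta_f(x).$$

Let $\chi$ be the indicator of the $r_0/2$-neighborhood of $\mathcal E$, convolved with the law of $r_0X/(4\sqrt D)$. Then $\chi=1$ on $\mathcal E$, and $\chi$ vanishes outside the neighborhood in (8). Its first two derivatives are bounded by a polynomial in $D/r_0$. On the whole cube,
$$\langle\nabla^2F,A\rangle\le(14\eta+\chi)\operatorname{tr}\nabla^2F+K^{-2}x^\top\nabla^2F\,x+\eta\beta_f.\tag{11}$$

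We take expectations and move both derivatives off $F-\bar f$ by parts. There are no boundary terms. Each Hessian term becomes the expectation of $F-\bar f$ times a multiplier.

- For $\operatorname{tr}\nabla^2F$, the multiplier is $\sum_i(\rho''/\rho)(X_i)$. Its terms are independent and centered, so its $L^2$ norm is at most $C\sqrt D$.
- For $x^\top\nabla^2Fx$, it is $\sum_{i\ne j}\xi_1(X_i)\xi_1(X_j)+\sum_i\xi_2(X_i)$, where $\xi_1=(t\rho)'/\rho$ and $\xi_2=(t^2\rho)''/\rho$ are centered. Its $L^2$ norm is at most $CD$.
- For $\chi\operatorname{tr}\nabla^2F$, the multiplier has $L^4$ norm polynomial in $D/r_0$ and is supported on the event in (8). Its $L^2$ norm therefore tends to zero.

By (5), the expectation of (11) is at most $C(\eta\sqrt D+1/c)\|\nabla f\|$. This proves (4) for large $D$. ∎

### B.2 Proof of Theorem 5.1

A common dilation changes neither UVP nor the network classes, so we replace $\mathbb P_0$ by $\mathbb U$. From now on $X\sim\mathbb U$ and $\delta=\theta^2\sqrt D$. The notation $O(\cdot)$ refers to the operator norm for matrices and to $\|\cdot\|$ for random vectors. Its constants depend only on the weights unless indicated otherwise.

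**Lemma B.2.** *Let $V(x)=\cos(kx)\odot B\sin(lx)$ and $G(x)=\sin(kx)^\top B\sin(lx)$, with $\|B\|_{\rm op}\le1$. For any random vector $h=O(\delta)$, however it depends on $X$,*
$$V(X+h)=V(X)+O_{k,l}(\theta\sqrt D),\tag{12}$$
$$\mathbb E\,G\big(\overline S^{-1}(\overline SX+h)\big)=\mathbb E\,G(X)+\mathbb E\langle\nabla G(X),h\rangle+O_{k,l}(\theta^3D).\tag{13}$$

*Proof.* Each entry of $\zeta=B\sin(lX)$ has bounded fourth moment, because the variables $\sin(lX_j)$ are independent, bounded and centered. Using $\min(1,h_i^2)\le|h_i|$ and Cauchy–Schwarz,
$$\|V(X+h)-V(X)\|^2\le C\|h\|^2+C\,\mathbb E\sum_i|h_i|\zeta_i^2=O_{k,l}(\theta^2D).$$
This is (12).

The gradient of $G$ is a combination of two fields of the form $V$, and each has norm at most $\sqrt D$ everywhere. To get (13), integrate it along the segment from $X$ to $X+\overline S^{-1}h$, apply (12), and use $\overline S^{-1}=I+O(\theta)$. ∎

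**Quadratic potentials.** Write $S_n\overline S^{-1}=A_n+B_n$ with $A_n$ symmetric and $B_n$ antisymmetric. Then
$$A_n=I+O(\theta),\quad B_n=\tfrac12[S_n,\overline S^{-1}]=O(\theta^2),\quad\sum_n\alpha_nA_n=I,\quad\sum_n\alpha_nB_n=0.$$
Let $\mathbb Q=\overline S\sharp\mathbb U$ and $\mathbb Q_n=A_n^{-1}\sharp\mathbb P_n$. The measure $\mathbb Q_n$ is the law of
$$A_n^{-1}S_nX=\overline SX+B_nX+O(\theta\delta),\tag{14}$$
so $\mathrm d(\mathbb Q_n,\mathbb Q)=O(\delta)$.

For $Z\sim\mathbb P_n$ and $Y\sim\mu$,
$$\|A_n^{1/2}(A_n^{-1}Z-Y)\|^2=\mathbb E[Z^\top A_n^{-1}Z]-2\,\mathbb E\langle Z,Y\rangle+\mathbb E[Y^\top A_nY].$$
Let $\mathrm d_n(\mu)^2$ be the minimum of this expression over couplings. The identity has three consequences:

- the minimum is attained exactly by the optimal couplings of $\mathbb P_n$ and $\mu$;
- $\mathrm d_n(\mu)=(1+O(\theta))\,\mathrm d(\mathbb Q_n,\mu)$;
- $\sum_n\alpha_n\mathrm d_n(\mu)^2$ differs from the barycenter objective by a constant.

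Comparing $\overline{\mathbb P}$ with $\mathbb Q$ gives
$$\sum_n\alpha_n\mathrm d^2(\mathbb Q_n,\overline{\mathbb P})\le\sum_n\alpha_n\mathrm d^2(\mathbb Q_n,\mathbb Q)+O(\theta\delta^2).\tag{15}$$
Thus $\overline{\mathbb P}$ is within $O(\delta)$ of $\mathbb Q$ and of every $\mathbb Q_n$, and its variance is of order $D$. Part 2 follows with $\psi(z)=\frac12z^\top A_n^{-1}z$.

**Exponential size.** The barycenter is supported in a ball of radius $O(\sqrt D)$. Rounding it to a net of $M\le(C/\varepsilon)^D$ points gives a measure with UVP at most $\varepsilon^2$. The Brenier potential from $\mathbb P_n$ to this measure can be taken to be a maximum of $M$ affine functions. Since $\max(u,l)=l+(u-l)_+$ for affine $l$, this potential is an ICNN with $M-1$ ReLU neurons. This proves part 3.

**Splitting an infinitesimal rotation.** For part 1, fix $\varepsilon\in(0,1)$. The products $\cos(ks)\sin(lt)$ with odd $k,l\geq1$ span a dense subspace of the functions in $L^2(J^2)$ that are even in $s$ and odd in $t$. Choose a finitely supported array $(c_{kl})$ such that
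$$r(s,t)=t-\sum_{k,l}c_{kl}\cos(ks)\sin(lt)$$
has root mean square at most $\varepsilon$. Put
$$u_{kl}=\frac{kc_{kl}-lc_{lk}}{k^2+l^2},\qquad w_{kl}=c_{kl}-ku_{kl}.$$
Then $(u_{kl})$ is antisymmetric and $(kw_{kl})$ is symmetric. Define
$$U_n(x)=\tfrac12\sum_{k,l}u_{kl}\sin(kx)^\top B_n\sin(lx),\qquad V_n(x)=\sum_{k,l}w_{kl}\cos(kx)\odot B_n\sin(lx).$$
The $i$-th entry of $B_nx-\nabla U_n-V_n$ is $\sum_{j\neq i}(B_n)_{ij}r(x_i,x_j)$. These terms are orthogonal because $r$ is odd in $t$. Hence
$$B_nX=\nabla U_n(X)+V_n(X)+O(\varepsilon\delta).\tag{16}$$

The field $V_n$ is divergence free, since $B_n$ is antisymmetric and $(kw_{kl})$ is symmetric. It is tangent to every face of the cube, since $k$ is odd. So it is orthogonal to gradients, and its flow preserves $\mathbb U$. In particular, $\|\nabla U_n\|$ and $\|V_n\|$ are $O(\delta)$, with constants independent of $\varepsilon$. Note also that $\sum_n\alpha_nU_n=0$.

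Take $\theta$ so small that all factors $O_\varepsilon(\theta)$ arising from Lemma B.2 are at most $\varepsilon$. Let $X_t$ be the flow of $-V_n$ started at $X$. By stationarity, $X_t-X=O(\delta)$ for $t\le1$. Then (12) gives $X_1=X-V_n(X)+O(\varepsilon\delta)$. Substituting $X_1$ into (14) and using (16), we obtain $Z_n'\sim\mathbb Q_n$ with
$$Z'_n=\overline SX+\nabla U_n(X)+O(\varepsilon\delta).\tag{17}$$

**Locating the barycenter.** Glue optimal couplings to obtain, on one probability space,
$$\overline SX\sim\mathbb Q,\qquad Y=\overline SX+h\sim\overline{\mathbb P},\qquad Z_n=\overline SX+h_n\sim\mathbb Q_n,$$
with $h,h_n=O(\delta)$ and $\|h_n-h\|=\mathrm d(\mathbb Q_n,\overline{\mathbb P})$. By (15) and (17),
$$\sum_n\alpha_n\|h_n-h\|^2\le\sum_n\alpha_n\|\nabla U_n\|^2+O(\varepsilon\delta^2).$$
The vectors $Z_n$ and $Z'_n$ have the same law. Applying (13) to $U_n$ at each of them gives
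$$\mathbb E\langle\nabla U_n(X),h_n\rangle=\|\nabla U_n\|^2+O(\varepsilon\delta^2).$$
Expanding the square and using $\sum_n\alpha_n\nabla U_n=0$, we conclude that
$$\sum_n\alpha_n\|h_n-h-\nabla U_n(X)\|^2=O(\varepsilon\delta^2).$$

Put $\Psi(z)=z-(\nabla U_1)(\overline S^{-1}z)$. By the last display and (12), $Y=\Psi(Z_1)+O(\sqrt\varepsilon\,\delta)$. By (17) and (12), $\overline SX=\Psi(Z_1')+O(\varepsilon\delta)$. So both $\overline{\mathbb P}$ and $\mathbb Q$ are within $O(\sqrt\varepsilon\,\delta)$ of $\Psi\sharp\mathbb Q_1$.

Since $\varepsilon$ was arbitrary, $\mathrm d(\mathbb Q,\overline{\mathbb P})/\delta\to0$ as $\theta\to0$, uniformly in $D$ and in the rotations. As $\mathbb Q=\overline SS_n^{-1}\sharp\mathbb P_n$, this proves part 1. ∎

### B.3 Proof of Theorem 5.2

We keep the notation of B.2. Let $K_n=R_n^\top(\log\Lambda)R_n$ and $C_n=\sum_{m\ne n}\alpha_m[K_n,K_m]$. Then $\|C_n\|_{\rm op}\le2\log^22<1$ and
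$$[S_n,\overline S]=\theta^2C_n+O(\theta^3).\tag{18}$$
Let $H_n$ be the test matrix that agrees with $C_n$ on $I_1\times I_2$.

**Lemma B.3.** *There is $c_1>0$, depending only on the weights, such that for every $\eta>0$ there are $\gamma,c'>0$ with the following property. For large $D$, with probability at least $1-e^{-c'D}$, every $H_n$ is $(\gamma,\eta)$-spread and satisfies $\|H_n\|_F^2\ge c_1D$.*

*Proof.* A function on $SO(D)^N$ that is 1-Lipschitz for the Frobenius metric deviates from its mean by $t$ with probability at most $2e^{-Dt^2/C}$ (Meckes, 2019, Chapter 5). The map $(R_m)\mapsto H_n$ is $O(1)$-Lipschitz in this metric. Since $\log\Lambda$ is traceless, $\mathbb EK_m=0$, and hence $\mathbb EH_n=0$.

Take a $\frac14$-net of the unit sphere in each coordinate subspace of dimension $\lfloor\gamma D\rfloor$. The norm of a submatrix is at most twice the maximum of its bilinear form on these nets. So $H_n$ fails to be spread with probability at most $2(9e/\gamma)^{2\gamma D}e^{-D\eta^2/C}$. This is exponentially small when $\gamma$ is small.

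Let $\lambda\in\mathbb R^D$ be the diagonal of $\log\Lambda$, so $|\lambda|^2\ge\frac13D\log^22$. The fourth moments of the sphere give $\mathbb E(K_m)_{ii}^2=2|\lambda|^2/(D(D+2))$. Since $\|K_m\|_F=|\lambda|$, it follows that
$$\mathbb E(K_m)_{ij}^2=\frac{|\lambda|^2}{(D-1)(D+2)}\qquad(i\ne j).$$
For $m\ne n$, working in an eigenbasis of $K_n$,
$$\mathbb E\|[K_n,K_m]\|_F^2=\sum_{i\ne j}(\lambda_i-\lambda_j)^2\,\mathbb E(K_m)_{ij}^2=\frac{2D|\lambda|^4}{(D-1)(D+2)}.$$
Given $K_n$, the commutators with different $m$ are independent and centered, so $\mathbb E\|C_n\|_F^2$ is of order $D$. The matrix $C_n$ has zero diagonal, and its off-diagonal entries have equal second moments. So $\mathbb E\|H_n\|_F^2$ is also of order $D$. Concentration of $\|H_n\|_F$ and a union bound over $n$ complete the proof. ∎

**A function that detects rotation.** Let
$$a(t)=\sin t+9\sin3t,\qquad b(t)=\sin t-25\sin5t,$$
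and denote their coefficients by $a_k$ and $b_l$. For odd $k$ and $t$ uniform on $J$,
$$\mathbb E[k\cos kt]=\frac2\pi\sin\frac{k\pi}2,\qquad\mathbb E[t\sin kt]=\frac2{\pi k^2}\sin\frac{k\pi}2.$$
Hence $a$ and $b$ are orthogonal to the affine functions. Fix $n$, write $H=H_n$, and define
$$v(s,t)=\sum_{k,l}\frac{a_kb_l}{k^2+l^2}\sin ks\,\sin lt,\qquad G(x)=\sum_{i,j}H_{ij}v(x_i,x_j).$$
The function $G$ has mean zero under $\mathbb U$ and is $O(\sqrt D)$-Lipschitz on $\mathbb R^D$. Its Laplacian is $-a(x)^\top Hb(x)$, and its normal derivative vanishes on the boundary of the cube. Thus, for every Lipschitz $f$ on the cube,
$$\mathbb E\langle\nabla f(X),\nabla G(X)\rangle=\mathbb E[f(X)\,a(X)^\top Hb(X)].\tag{19}$$

The moment formulas give
$$\mathbb E[t\,\partial_sv]=\frac4{\pi^2}\Big(\frac12-\frac1{26}-\frac9{10}+\frac9{34}\Big)=-\tau,\qquad\mathbb E[s\,\partial_tv]=\frac4{\pi^2}\Big(\frac12-\frac{25}{26}-\frac1{10}+\frac{25}{34}\Big)=\tau,$$
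where $\tau=768/(1105\pi^2)$. Since $v$ is odd in each variable, every matrix $B$ satisfies
$$\mathbb E\langle\nabla G(X),BX\rangle=-\tau\,\langle H,B-B^\top\rangle_F.\tag{20}$$

**Conclusion.** Apply Theorem 4.1 to $a,b$ with $\varepsilon=\theta^3$ to obtain $\eta$. Take $\gamma$ and $c'$ from Lemma B.3, and then $c\le c'$ from Theorem 4.1. We work on the event of Lemma B.3.

Let $\psi\in\mathrm{Net}(e^{cD},cD^{1/4})$, and let $\mu$ be the law of $Y=\nabla\psi(S_nX)$. Suppose first that $\mathrm d(\mu,\mathbb Q)\le\delta$. Then $\mathrm d_n(\mu)=O(\delta)$. The coupling $(S_nX,Y)$ is optimal, so it attains $\mathrm d_n(\mu)$. Together with (14), this gives
$$Y=\overline SX+h,\qquad h=O(\delta).$$

The function $f(x)=\psi(S_nx)$ belongs to the same network class, and
$$\nabla f(X)=S_nY=S_n\overline SX+h+O(\theta\delta).$$
In particular, $\|\nabla f\|=O(\sqrt D)$. Theorem 4.1 and (19) give $\mathbb E\langle\nabla f,\nabla G\rangle=O(\theta^3D)$. Combining this with (13), (20) and (18), we obtain
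$$\mathbb E\,G(\overline S^{-1}Y)=-\mathbb E\langle\nabla G(X),S_n\overline SX\rangle+O(\theta^3D)=\tau\theta^2\|H\|_F^2+O(\theta^3D).$$
The right side is at least $\frac12\tau c_1\theta^2D$ once $\theta_0$ is small enough in terms of the weights.

On the other hand, $G\circ\overline S^{-1}$ has mean zero under $\mathbb Q$ and is $O(\sqrt D)$-Lipschitz. Hence $\mathrm d(\mu,\mathbb Q)\ge c_2\delta$, where $c_2\in(0,1]$ depends only on the weights. This inequality also holds in the remaining case $\mathrm d(\mu,\mathbb Q)>\delta$.

By Theorem 5.1(1), after decreasing $\theta_0$ we have $\mathrm d(\mathbb Q,\overline{\mathbb P})\le c_2\delta/2$. Therefore
$$\mathrm d^2(\mu,\overline{\mathbb P})\ge\tfrac14c_2^2\theta^4D.$$
Dividing by $\mathrm{Var}(\overline{\mathbb P})=O(D)$ completes the proof. ∎
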